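\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\hxi}{\widehat{\bm{\xi}}}
\newcommand{\hS}{\widehat{\bm{\Sigma}}}
\newcommand{\oS}{\overline{\bm{\Sigma}}}
\newcommand{\tT}{\widetilde{\bm{\Theta}}}
\newcommand{\tb}{\widetilde{\bm{b}}}
\newcommand{\hh}{\widehat{\bm{h}}}
\newcommand{\hk}{\widehat{\bm{k}}}

\newtheorem{theorem}{Theorem}
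\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{\bf A Short Proof of Asymptotic Normality for the Refined De-biased Lasso in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The refined de-biased lasso corrects a lasso fit of a generalized linear model (GLM) by one Newton step. Xia, Nan and Li showed that its linear combinations are asymptotically normal when the number of covariates diverges slowly enough. Their proof draws on oracle inequalities for the lasso, a compatibility condition and the concentration of sub-Gaussian random matrices. We give a proof that needs none of these. A single lemma, obtained from the variance formula for a sample mean, controls the Hessian matrix applied to a fixed vector. With convexity, this lemma locates the lasso estimator, shows that the Hessian is invertible and bounds the bias left after correction. Lyapunov's central limit theorem then completes the argument. The proof yields the original theorem under weaker rate conditions, and it needs no lower bound on the tuning parameter.
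\end{abstract}

\section{Introduction}

Genetic association studies often relate a disease outcome to a hundred or more variants in one regression model. The sample is larger than the number of coefficients, but the latter is too large to be treated as fixed. Confidence intervals for such data call for a theory in which the number of covariates $p$ grows with the sample size $n$.

One line of work develops this theory for unpenalized estimators. \citet{portnoy1988} studied exponential families, and \citet{he2000} obtained normal limits for linear contrasts in logistic regression when $p^2\log(p)/n\to0$. \citet{kuchibhotla2018} derived deterministic expansions of smooth M-estimators, and \citet{gauss2024} used chaining bounds to treat general estimating equations, including penalized ones. A second line starts from the lasso \citep{tibshirani1996} and removes its bias with an approximate inverse of the information matrix \citep{zhang2014,vandegeer2014,javanmard2014}.

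For GLMs, \citet{xia2020} argued that the usual sparsity assumption on this inverse is hard to defend. They proposed to invert the sample Hessian exactly when $p<n$, and their main theorem gives the normal limit of every linear combination of the resulting estimator. Its proof imports $\ell_1$ and prediction error bounds for the lasso from \citet{buhlmann2011} and \citet{ning2017}, and a spectral norm bound for sample covariance matrices from \citet{vershynin2010}. A later version \citep{xia2023} treats sub-Gaussian designs, starting from the same decomposition and again using three lemmas. Closest to this work in the first line is \citet{zhou2020}. They proved that one scoring step from a $\sqrt{n/p}$-consistent initial value is asymptotically normal when $p^2/n\to0$, for fixed designs whose empirical fourth moments are bounded in all directions. Neither that initial rate nor that moment bound is assumed by \citet{xia2020}.

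However, the lasso bounds were designed for $p>n$, and the covariance bound for $p$ nearly as large as $n$. How much of this machinery is needed for a theorem that assumes $p^2/n\to0$? We show that second moments suffice. The outline of our argument is classical. The estimator is viewed as a one-step estimator \citep[Section 5.7]{vandervaart1998}. The penalized criterion is compared on a sphere and at its center \citep{fan2001,fan2004}, and convexity traps the minimizer inside \citep{hjort1993}. The remainder is bounded only in the direction of interest, as in \citet{he2000}. Our contribution is to reduce all of the Hessian estimates in this outline to one elementary inequality on one ball.

Section 2 sets out the model and the estimator. Section 3 gives an error identity, states the theorem and compares the two proofs. Section 4 discusses the scope of the result. The complete proof is in the Appendix.

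\section{Background}

\subsection{Notation}

We write $\|\cdot\|_q$ for the $\ell_q$ norm of a vector, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms of a matrix. Thus $\|\bA\|\le\|\bA\|_F$, and $\|\cdot\|_F=\|\cdot\|_2$ for vectors. The letter $C$ stands for a finite constant that is free of $n$ and may change between occurrences. The operator $\Pn$ averages over the sample. For independent and identically distributed (i.i.d.) copies of a random vector or matrix $\bZ$, adding the variances of the entries gives
\begin{equation}\label{eq:var}
\E\|\Pn\bZ-\E\bZ\|_F^2\le \E\|\bZ\|_F^2/n .
\end{equation}

\subsection{Generalized linear models}

The observations $(y_i,\bx_i)$, $1\le i\le n$, are i.i.d.\ copies of $(y,\bx)$, whose law may change with $n$. The vector $\bx$ has $d=p+1$ entries, where $p\ge2$, and its first entry is 1. Given $\bx$, the response follows a fixed nondegenerate linear exponential family with negative log-likelihood
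\[
\rho_{\bxi}(y,\bx)=-y\,\bx^T\bxi+b(\bx^T\bxi),\qquad \bxi=(\beta_0,\bbeta^T)^T\in\mR^d .
\]
The function $b$ is twice continuously differentiable, and $\ddot b>0$ since it is the variance of the family. The true coefficient vector $\bxi^0$ has $s_0$ non-zero entries. With $\varepsilon=y-\dot b(\bx^T\bxi^0)$ and $w=\ddot b(\bx^T\bxi^0)$, the model gives $\E(\varepsilon\mid\bx)=0$ and $\E(\varepsilon^2\mid\bx)=w$.

Let $\dot{\bm\rho}_{\bxi}$ be the gradient of $\rho_{\bxi}$ in $\bxi$. The sample gradient at the truth, the sample Hessian, and the information matrix and its inverse are
\[
\bg=\Pn\dot{\bm\rho}_{\bxi^0}=-\Pn(\varepsilon\bx),\quad
\hS_{\bxi}=\Pn\{\ddot b(\bx^T\bxi)\bx\bx^T\},\quad
\bSigma=\E(w\bx\bx^T),\quad \bTheta=\bSigma^{-1}.
\]

\subsection{De-biased lasso}

For $\lambda\ge0$, the lasso estimator $\hxi$ minimizes the convex function
\[
F(\bxi)=\Pn\rho_{\bxi}+\lambda\|\bbeta\|_1 .
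\]
The refined de-biased estimator of \citet{xia2020} is
\[
\tb=\hxi-\tT\,\Pn\dot{\bm\rho}_{\hxi},\qquad \tT=\hS_{\hxi}^{-1}.
\]
If the minimizer or the inverse does not exist, the statistics below may be defined arbitrarily. We will see that this happens with vanishing probability.

\section{The ``large $n$, diverging $p$'' scenario}

Denote the lasso error by $\hh=\hxi-\bxi^0$ and the Newton correction by $\hk=\tT\,\Pn\dot{\bm\rho}_{\hxi}$, so that $\tb-\bxi^0=\hh-\hk$. Integrating the Hessian from $\bxi^0$ to $\hxi$ gives
\begin{equation}\label{eq:newton}
\hS_{\hxi}\,\hk=\bg+\oS\,\hh,\qquad \oS=\int_0^1\hS_{\bxi^0+t\hh}\,dt ,
\end{equation}
which rearranges to
\begin{equation}\label{eq:identity}
\bSigma(\tb-\bxi^0)+\bg=(\hS_{\hxi}-\bSigma)\hk-(\oS-\bSigma)\hh .
\end{equation}
The matrix on the left is not random. We can therefore extract $\balpha_n^T(\tb-\bxi^0)$ by taking the inner product with the non-random vector $\bu=\bTheta\balpha_n$. The Hessian errors on the right then enter only through their action on $\bu$, which is what makes \eqref{eq:var} sufficient.

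\subsection{Theoretical results}

The following are the conditions of \citet{xia2020} in our notation. All constants are positive and free of $n$, and bounds on random quantities hold almost surely.
\begin{itemize}\setlength{\itemindent}{15pt}
\item[(C1)] $\|\bx\|_\infty\le K$; in particular, $\|\bx\|_2\le K\sqrt d$.
\item[(C2)] The eigenvalues of $\bSigma$ lie in $[c_{\min},c_{\max}]$.
\item[(C3)] $|\varepsilon|\le K_1$. On the interval $[\bx^T\bxi^0-\delta,\ \bx^T\bxi^0+\delta]$, the function $\ddot b$ is at most $K_2$ and is Lipschitz with constant $c_{Lip}$.
\item[(C4)] $|\bx^T\bxi^0|\le K_3$.
\item[(C5)] The eigenvalues of $\E(\bx\bx^T)$ lie in a fixed compact subset of $(0,\infty)$.
\end{itemize}

Their rate conditions involve the $\psi_2$-norm
\[
L_p=\big\|\sqrt w\,\bSigma^{-1/2}\bx\big\|_{\psi_2}
=\sup_{\|\bv\|_2=1}\ \sup_{q\ge1}\ q^{-1/2}\big(\E|\sqrt w\,\bv^T\bSigma^{-1/2}\bx|^q\big)^{1/q},
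\]
which may diverge. We use $L_p$ only to bound the third moment
\[
\kappa=\sup_{\|\bv\|_2=1}\E|\bv^T\bx|^3 .
\]
The intercept ensures that $\kappa\ge1$. Third moments of linear forms are a familiar way to control departure from a quadratic loss; see, for example, \citet{belloni2011}.

\begin{theorem}\label{thm:main}
Let (C1)--(C5) hold, let $\lambda=\lambda_n\ge0$, and suppose that
\begin{equation}\label{eq:rates}
L_p^4\,p^2/n\to0\qquad\text{and}\qquad \sqrt{np}\,s_0\lambda^2\to0 .
\end{equation}
Then, with probability tending to one, $\hxi$ exists and is unique and $\hS_{\hxi}$ is invertible. For every sequence of non-random unit vectors $\balpha_n\in\mR^{p+1}$,
\[
\frac{\sqrt n\,\balpha_n^T(\tb-\bxi^0)}{\sqrt{\balpha_n^T\tT\balpha_n}}\overset{d}{\to}N(0,1).
\]
The same conclusions hold if \eqref{eq:rates} is replaced by the weaker condition
\begin{equation}\label{eq:eta}
\eta_n\equiv\sqrt n\,\kappa\,(d/n+s_0\lambda^2)\to0 .
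\end{equation}
\end{theorem}

Consequently, the interval with endpoints $\balpha_n^T\tb\pm z_{\gamma/2}(\balpha_n^T\tT\balpha_n/n)^{1/2}$ covers $\balpha_n^T\bxi^0$ with limiting probability $1-\gamma$. Here $z_{\gamma/2}$ is the $1-\gamma/2$ quantile of $N(0,1)$.

\begin{remark}
Theorem 1 of \citet{xia2020} asserts the same normal limit under (C1)--(C5) and
\[
L_p^4\,p^2\log(p)/n\to0,\qquad \sqrt{p\log p}\;s_0\lambda\to0,\qquad \sqrt{np}\,s_0\lambda^2\to0 .
\]
These conditions imply \eqref{eq:rates}, so that theorem is recovered in full. The logarithm in the first condition and the whole of the second are not needed.
\end{remark}

\begin{remark}
Suppose that $\lambda\asymp\sqrt{\log(p)/n}$ and that $\bx$ has $\psi_2$-norm bounded uniformly in $n$. Then $\kappa$ is bounded, and \eqref{eq:eta} amounts to $p^2/n\to0$ and $s_0\log(p)/\sqrt n\to0$. This relaxes the sparsity condition that \citet{xia2023} imposed for sub-Gaussian designs by a factor of $\sqrt p$. At the other extreme, $\kappa\le C\sqrt p$ always holds, by \eqref{eq:kappa} below. Hence $p^3/n\to0$ and $\sqrt{np}\,s_0\lambda^2\to0$ suffice whatever the size of $L_p$, whereas the worst case in \citet[Remark 2]{xia2020} requires $p^4\log(p)/n\to0$.
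\end{remark}

\begin{remark}
The bound $|\varepsilon|\le K_1$ is used only to check Lyapunov's condition, for which $\E(|\varepsilon|^3\mid\bx)\le C$ is enough. Poisson regression is therefore covered under (C4). Also, the event and the remainder bound in the proof serve all tuning parameters in $[0,\lambda]$ at once. The theorem thus remains valid when the tuning parameter is chosen from that interval using the data.
\end{remark}

\subsection{Reflections on the earlier proof}

Two observations account for the simplification. The first concerns the lasso. The earlier proof uses the rates $s_0\lambda$ for the $\ell_1$ error and $s_0\lambda^2$ for the prediction error. These come from oracle inequalities, which require a compatibility condition for the sample design. They also require a tuning parameter of order at least $\sqrt{\log(p)/n}$, although the theorem as stated has no such restriction. We need only that the $\ell_2$ error is at most slightly larger than $\sqrt{d/n}+\sqrt{s_0}\lambda$, and this follows from the single inequality \eqref{eq:sphere}. The extra term $\sqrt{d/n}$ adds roughly $\kappa d/\sqrt n$ to the standardized remainder, which the assumed condition on $L_p$ already makes negligible.

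The second concerns the Hessian. The earlier proof bounds $\balpha_n^T(\tT-\bTheta)\bg$ through $\|\tT-\bTheta\|$, and so needs a sharp spectral norm rate. The variance formula gives only $d/\sqrt n$ for $\|\hS_{\bxi^0}-\bSigma\|$, which is too weak for that purpose. It does give $\sqrt{d/n}$ for $\|(\hS_{\bxi^0}-\bSigma)\bu\|_2$, and by \eqref{eq:identity} a rate is needed only in this one direction. For the whole matrix, consistency is enough, and it follows by summing the directional bound over the coordinate vectors.

\section{Discussion}

Asymptotic normality of the refined de-biased lasso follows from convexity, the variance of a sample mean and the scalar central limit theorem. The proof uses two properties of the penalty: it is convex, and it decreases by at most $\sqrt{s_0}\lambda\|\bh\|_2$ between $\bxi^0$ and $\bxi^0+\bh$. Any other finite penalty with these properties can take the place of the lasso.

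The proof also shows a limit of the theorem. The choice $\lambda=0$ is allowed and makes $\tb$ the maximum likelihood estimator. Under \eqref{eq:eta}, the two estimators thus share the expansion \eqref{eq:linear} and are equivalent to first order. The advantage of de-biasing that \citet{xia2020} observed in simulations with $p/n$ of $0.1$ or more lies outside this regime, and our argument does not explain it.

\appendix
\section*{Appendix: Lemma and Proofs}

We assume (C1)--(C5) throughout, and write $B_r=\{\bxi:\|\bxi-\bxi^0\|_2\le r\}$.

\begin{lemma}\label{lem:hessian}
If $\sqrt{d/n}\le r\le\delta/(K\sqrt d)$, then for every non-random $\bu\in\mR^d$,
\[
\E\sup_{\bxi\in B_r}\|(\hS_{\bxi}-\bSigma)\bu\|_2^2\le C\kappa^2r^2\|\bu\|_2^2 ,
\]
where $C$ depends only on the constants in (C1)--(C5).
\end{lemma}

\begin{proof}[\textbf{Proof}]
Take $\|\bu\|_2=1$, and define the positive semidefinite matrix $\bA=\Pn(|\bu^T\bx|\,\bx\bx^T)$. Apply \eqref{eq:var} to $w(\bu^T\bx)\bx$ and to $|\bu^T\bx|\,\bx\bx^T$. Since $w\le K_2$, $\|\bx\|_2^2\le K^2d$ and $\E(\bu^T\bx)^2\le C$, we get
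\[
\E\|(\hS_{\bxi^0}-\bSigma)\bu\|_2^2\le Cd/n\le Cr^2,\qquad
\E\|\bA-\E\bA\|_F^2\le Cd^2/n\le C .
\]
The last step uses $d/\sqrt n\le\delta/K$, which follows from the hypothesis on $r$. By H\"older's inequality, $\|\E\bA\|=\sup_{\|\bv\|_2=1}\E\{|\bu^T\bx|(\bv^T\bx)^2\}\le\kappa$. As $\kappa\ge1$, it follows that $\E\|\bA\|^2\le C\kappa^2$.

Now let $\bxi=\bxi^0+\bh\in B_r$, so that $|\bx_i^T\bh|\le\delta$ for all $i$. For any unit vector $\bv$, (C3) and the Cauchy--Schwarz inequality give
\begin{align*}
|\bv^T(\hS_{\bxi}-\hS_{\bxi^0})\bu|
&\le c_{Lip}\,\Pn\big(|\bu^T\bx|\,|\bv^T\bx|\,|\bh^T\bx|\big)\\
&\le c_{Lip}\,(\bv^T\bA\bv)^{1/2}(\bh^T\bA\bh)^{1/2}\le c_{Lip}\|\bA\|\,r .
\end{align*}
Hence $\sup_{\bxi\in B_r}\|(\hS_{\bxi}-\bSigma)\bu\|_2\le\|(\hS_{\bxi^0}-\bSigma)\bu\|_2+c_{Lip}\|\bA\|r$. Squaring and taking expectations proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
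\emph{Step 1: the radius.} Let $\bv$ be a unit vector. By (C4), $w$ is bounded away from zero, because $\ddot b$ is continuous and positive. The definition of $L_p$, applied with $q=4$ in the direction of $\bSigma^{1/2}\bv$, then gives $\E(\bv^T\bx)^4\le C\,\E(\sqrt w\,\bv^T\bx)^4\le CL_p^4$ by (C2). By (C1) and (C5), we also have $\E(\bv^T\bx)^4\le Cd$. Since $(\E|\bv^T\bx|^3)^2\le\E(\bv^T\bx)^2\,\E(\bv^T\bx)^4$,
\begin{equation}\label{eq:kappa}
\kappa\le C\min(L_p^2,\sqrt d).
\end{equation}
Thus $\eta_n\le C(L_p^2\,p/\sqrt n+\sqrt{np}\,s_0\lambda^2)$, and \eqref{eq:rates} implies \eqref{eq:eta}.

From now on assume only \eqref{eq:eta}, and set $r^2=\eta_n^{-1/2}(d/n+s_0\lambda^2)$. Then
\begin{equation}\label{eq:radius}
\sqrt{d/n}+\sqrt{s_0}\lambda=o(r),\qquad \sqrt n\,\kappa r^2\to0,\qquad \sqrt d\,\kappa r\to0,
\end{equation}
where the third relation follows from the first two. In particular, Lemma \ref{lem:hessian} applies for all large $n$.

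\emph{Step 2: the lasso lies in $B_r$.} Summing Lemma \ref{lem:hessian} over the $d$ coordinate vectors yields
\begin{equation}\label{eq:matrix}
\E\sup_{\bxi\in B_r}\|\hS_{\bxi}-\bSigma\|_F^2\le Cd\kappa^2r^2\to0 .
\end{equation}
Also $\E\|\bg\|_2^2=\mathrm{tr}(\bSigma)/n\le c_{\max}d/n=o(r^2)$. By Markov's inequality and \eqref{eq:radius}, the event
\[
\sup_{\bxi\in B_r}\|\hS_{\bxi}-\bSigma\|\le c_{\min}/2,\qquad
\|\bg\|_2+\sqrt{s_0}\lambda<c_{\min}r/4
\]
has probability tending to one. On this event, all the matrices $\hS_{\bxi}$ with $\bxi\in B_r$ have their eigenvalues in $[c_{\min}/2,\,2c_{\max}]$. Between $\bxi^0$ and $\bxi^0+\bh$, the penalty decreases by at most $\lambda\sum_{j:\xi_j^0\ne0}|h_j|\le\sqrt{s_0}\lambda\|\bh\|_2$. So, whenever $\|\bh\|_2=r$, Taylor's formula gives
\begin{equation}\label{eq:sphere}
F(\bxi^0+\bh)-F(\bxi^0)\ge c_{\min}r^2/4-(\|\bg\|_2+\sqrt{s_0}\lambda)\,r>0 .
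\end{equation}
By convexity, $F>F(\bxi^0)$ everywhere outside $B_r$. On $B_r$, the function $F$ is continuous and strictly convex. It therefore has a unique global minimizer $\hxi$, which lies in $B_r$, and $\hS_{\hxi}$ is invertible with $\|\tT\|\le2/c_{\min}$.

\emph{Step 3: the remainder.} On the same event, $\|\hh\|_2\le r$, and \eqref{eq:newton} gives $\|\hk\|_2\le\|\tT\|(\|\bg\|_2+2c_{\max}r)\le Cr$. Take the inner product of \eqref{eq:identity} with $\bu=\bTheta\balpha_n$, whose norm is at most $1/c_{\min}$. All the matrices involved are symmetric, and $\oS$ is an average of Hessians at points of $B_r$. Hence, by Lemma \ref{lem:hessian} and \eqref{eq:radius},
\begin{equation}\label{eq:linear}
|\balpha_n^T(\tb-\bxi^0)+\bu^T\bg|
\le Cr\sup_{\bxi\in B_r}\|(\hS_{\bxi}-\bSigma)\bu\|_2
=\OP(\kappa r^2)=\oP(n^{-1/2}).
\end{equation}

\emph{Step 4: the normal limit.} We have $-\sqrt n\,\bu^T\bg=n^{-1/2}\sum_{i=1}^n\varepsilon_i\bu^T\bx_i$. The variables $\varepsilon_i\bu^T\bx_i$ are i.i.d.\ with mean zero, variance $\sigma_n^2=\balpha_n^T\bTheta\balpha_n\ge1/c_{\max}$, and third absolute moment at most $C\kappa$. Since $\kappa/\sqrt n\le\eta_n\to0$, Lyapunov's central limit theorem gives $-\sqrt n\,\bu^T\bg/\sigma_n\overset{d}{\to}N(0,1)$. Finally, by \eqref{eq:matrix},
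\[
|\balpha_n^T\tT\balpha_n-\sigma_n^2|\le\|\tT(\bSigma-\hS_{\hxi})\bTheta\|=\oP(1).
\]
The theorem now follows from \eqref{eq:linear} and Slutsky's theorem.
\end{proof}

\end{document}
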